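# A Sharp Query Threshold for Online Convex Optimization against Completely Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many function values per round are needed for online convex optimization when the adversary picks each loss after seeing where it will be evaluated. For smooth losses in dimension $d$, Agarwal, Dekel and Xiao showed in 2010 that $d+1$ values suffice. We show that for Lipschitz convex losses the answer is $2^{d/2+o(d)}$. With at most $2^{d/2}/6$ queries, every algorithm has linear regret. With $2^{d/2+o(d)}$ queries, a number independent of the horizon $T$, a deterministic algorithm has regret $O(\sqrt{dT})$, and $O(d\log T)$ is attainable for exp-concave losses. The upper bound comes from a meta-algorithm that reduces the problem to online linear optimization without computing a subgradient. The same threshold governs deterministic algorithms against oblivious adversaries, where randomized algorithms need only two queries. If the queries of a round may be made one after another, we show that $\Omega(d\log d)$ are necessary and $O(d\log(dT))$ are sufficient.

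## 1 Introduction

Online convex optimization is a game of $T$ rounds in which an agent picks points and an adversary picks convex losses [28]. When the agent observes gradients, nothing is lost by letting the adversary see the agent's move first. When the agent observes only function values, the standard algorithms depend on secrecy. They evaluate the loss at random points, and their gradient estimates are unbiased only if the loss was chosen without knowledge of those points.

In this paper, we ask what it costs to give up this secrecy. Agarwal, Dekel and Xiao [1] introduced the multi-point model, in which the agent names $k$ query points per round. They called the adversary *completely adaptive* if it sees these points before choosing the loss. For smooth losses they recovered the full-information regret with $k=d+1$ by finite differences. This method fails without smoothness. For $\max(0,x_1,\dots,x_d)$, forward differences at the origin return the all-ones vector at every step size, and this vector is far from every subgradient.

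To our knowledge the nonsmooth case has remained open. Linear algebra shows that more than $d$ queries are needed, and querying a fine net of the domain takes $T^{O(d)}$. We know of no earlier result showing that a number of queries independent of $T$ is enough.

Our starting point is the principle behind the framework of Pedramfar and Aggarwal [20]. A linear optimization algorithm that withstands a fully adaptive adversary may be given a surrogate loss built *after* its move. If the surrogate lies below the true loss and touches it at that move, the regret bound carries over. Their surrogates are built from subgradients, and their conversions to zeroth order feedback are for oblivious adversaries. We keep the principle and use a lower bound that the observed values certify. This surrogate need not be affine or even convex, and we only require it to be tight on average over the comparators.

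**Table 1: Summary of the main results.** Losses are convex and 1-Lipschitz on the unit ball. Constants in $\Omega_d$ depend on $d$.

| Losses | Current queries | Queries per round | Regret | Source |
|---|---|---|---|---|
| general | hidden | $2$ | $O(\sqrt{dT})$ | [23] |
| smooth | seen | $d+1$, at once | $O(\sqrt T)$ | [1] |
| general | seen | $\le 2^{d/2}/6$, at once | $\Omega_d(T)$ | Corollary 1 |
| general | seen | $2^{d/2+o(d)}$, at once | $\le 15\sqrt{dT}$ | Corollary 2 |
| general | seen | $o(d\log d)$, sequential | $\Omega_d(T)$ | Corollary 1 |
| general | seen | $O(d\log(dT))$, sequential | $\le 2\sqrt T$ | Section 9 |

Our contribution has three parts.

(I) We find the number of simultaneous queries needed for sublinear regret, including the constant in the exponent.

(II) We give a meta-algorithm that attains this number and transfers the regret bounds of its base algorithm.

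(III) We find how much adaptivity within a round is needed when the number of queries and the horizon are polynomial in $d$.

The individual results are as follows.

**(i)** Theorem 2 is the geometric core. For every finitely supported distribution of comparators, there are $2^{d/2+o(d)}$ points near its mean whose function values certify Jensen's inequality to any desired accuracy. The proof removes a block of dimensions at a time. In each block it uses a nearly Gaussian marginal of the distribution and a balanced flow on a random spherical code.

**(ii)** Theorem 3 turns this certificate into a reduction to online linear optimization. Its inequality holds in every round, so it applies to static, adaptive and dynamic regret.

**(iii)** Theorem 4 is the matching lower bound. The adversary chooses its answers by optimal transport, so that every query point retains a large set of possible subgradients. The same answers are then consistent with descent in almost any direction.

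**(iv)** Theorem 5 converts a first order algorithm into one that uses sequential value queries and no additional randomness. Theorem 4 shows that its query count is optimal for polynomial horizons.

The same quantity sets both bounds on the threshold. A spherical cap of angle $45^\circ$ has measure $2^{-d/2+o(d)}$, and at this angle a circular cone and its polar have the same size.

**Related works:** Randomized gradient estimates entered online convex optimization in [9]. The two-point model is from [1], and its optimal rate was found in [8, 23]. Recent work gives gradient-variation bounds [26], logarithmic high-probability bounds [25], and regret $\tilde O(d^{3/2}\sqrt T)$ from one point [4]. These results keep the current random query hidden from the adversary.

In offline optimization, polynomially many deterministic sequential evaluations suffice [11, 21], and near-quadratic lower bounds were proved recently [14, 27]. Those results count all evaluations of one function, and do not address a single batch of queries to a changing function. Subgradients can be computed from nearly $d$ randomized evaluations [16]. Our Meta-algorithm 2 is a simple deterministic counterpart in the spirit of lexicographic differentiation [19].

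Several of our tools are classical. Taking the worst outcome consistent with the feedback is familiar from partial monitoring [22]. Our $2^d$-point construction is an analogue, for means, of the Yao–Yao partition [24]. Its improvement uses Lewis's position [17] and the existence of nearly radial marginals [7, 15]. The lower bound uses power diagrams with prescribed volumes [3] and the Brunn–Minkowski argument of [2].

## 2 Background and Notations

All norms are Euclidean. We write $\mathbb B_\rho(z)$ for the closed ball of radius $\rho$ around $z$, $\mathbb B=\mathbb B_1(0)$, and $[q]=\{1,\dots,q\}$. For $z\ne0$, let $\hat z=z/\|z\|$.

The class of convex 1-Lipschitz functions on $\mathbb R^d$ is denoted by $\mathbf F$. A convex 1-Lipschitz function on a convex set $\mathcal K$ extends to a member of $\mathbf F$ by $z\mapsto\inf_{x\in\mathcal K}(f(x)+\|z-x\|)$. For $f\in\mathbf F$, each subdifferential $\partial f(y)$ is a nonempty subset of $\mathbb B$. A random vector is *simple* if it takes finitely many values, and *centered* if its mean is zero.

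We use the following standard facts.

**(F1) Brunn–Minkowski.** Nonempty compact sets $A,C\subseteq\mathbb R^n$ satisfy $\operatorname{vol}(A+C)^{1/n}\ge\operatorname{vol}(A)^{1/n}+\operatorname{vol}(C)^{1/n}$.

**(F2) The sphere.** Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^m$. For fixed $\beta\in(0,1)$ and a unit vector $v$, the cap $\{y:\langle v,y\rangle\ge\beta\}$ has measure $(1-\beta^2)^{m/2}e^{o(m)}$. For $m\ge3$, the orthogonal projection of $\sigma$ onto an $(m-2)$-dimensional subspace is uniform on the unit ball of that subspace.

**(F3) Relative approximation [12, 18].** There is an absolute constant $c$ with the following property. Let $\eta,p\in(0,1)$, and let $\sigma_q$ be the empirical measure of $q\ge c\,m\ln(2/(\eta p))/(\eta^2p)$ independent samples from $\sigma$. With probability at least $3/4$,
$$|\sigma_q(A)-\sigma(A)|\le\eta\max\{p,\sigma(A)\}$$
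for every intersection $A$ of two closed halfspaces. This uses that such intersections have VC dimension $O(m)$.

**(F4) Gaussian correlation [10].** Let $N,N'$ be jointly Gaussian standard vectors with cross-covariance $\rho I$. Every square-integrable $\Phi$ satisfies $|\operatorname{Cov}(\Phi(N),\Phi(N'))|\le|\rho|\operatorname{Var}\Phi(N)$.

**(F5) Hedge [6].** Suppose that in each round the losses of at most $M$ experts lie in an interval of length $R$. The deterministic mixture played by Hedge has regret at most $R\sqrt{T\ln(M)/2}$ on every sequence.

## 3 Problem Setup

Let $\mathcal K\subseteq\mathbb B$ be a compact convex set with nonempty interior. The *$(k,r)$-game* has $T$ rounds, and round $t$ proceeds as follows.

1. The agent announces an action $x_t\in\mathcal K$.
2. The agent submits $r$ successive batches of $k$ points of $\mathcal K$, with repetitions allowed. The adversary sees each batch and returns a real number for each of its points. Later batches may depend on earlier answers.
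3. The adversary privately fixes $f_t\in\mathbf F$ that agrees with all its answers in this round.

We call such an adversary *completely adaptive*. An *oblivious* adversary fixes $f_1,\dots,f_T$ in advance. The *fully adaptive* adversary of [20] sees the action, but not the queries, before fixing $f_t$. The agent may randomize, and its regret is
$$\mathbb E\Big[\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal K}\sum_{t=1}^Tf_t(u)\Big].$$
Let $\mathcal R_T(d,k,r)$ be the minimax regret against completely adaptive adversaries when $\mathcal K=\mathbb B$. Playing the origin shows that $\mathcal R_T\le T$. The *query threshold* is
$$k^*(d):=\min\{k:\ \mathcal R_T(d,k,1)=o(T)\text{ as }T\to\infty\}.$$

**Remark 1.** The model of [1] has $r=1$ and charges the average loss of the query points. Our results cover this convention too. By convexity, that average is at least the loss at the centroid, so the lower bounds apply. Our algorithms query within an arbitrarily small distance $\epsilon$ of $x_t$, so the upper bounds change by at most $\epsilon T$.

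**Remark 2.** Function values are exact, as in [1]. We count queries and place no limit on computation.

## 4 Re-statement of Previous Result: Oblivious to completely adaptive adversary

The following well-known observation appears as Theorem 1 of [20] for fully adaptive adversaries. We record it for our protocol.

**Theorem 1.** *A deterministic agent has the same worst-case regret against oblivious and completely adaptive adversaries.*

The proof is in Appendix A. The algorithms in Section 9 are deterministic. Our bounds therefore also describe deterministic agents facing oblivious adversaries.

## 5 Function values to certified slopes

We first describe what finitely many values reveal about a convex function.

**Definition 1.** Let $Y\subset\mathbb R^d$ be finite and nonempty, and let $b\in\mathbb R^Y$. The *cell* of $y\in Y$ is
$$C_y:=\{g\in\mathbb B:\ \langle g,y'-y\rangle\le b_{y'}-b_y\ \text{ for all }y'\in Y\}.$$
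We call $b$ *feasible* if every cell is nonempty. In that case the *certified slope* in direction $w$ is
$$s_{Y,b}(w):=\max_{y\in Y}\ \min_{g\in C_y}\langle g,w\rangle .$$

If $b=f|_Y$ with $f\in\mathbf F$, then $\partial f(y)\subseteq C_y$, so $b$ is feasible. Conversely, for any choice of $g_y\in C_y$, the function
$$z\mapsto\max_{y\in Y}\big(b_y+\langle g_y,z-y\rangle\big)\tag{1}$$
belongs to $\mathbf F$ and equals $b$ on $Y$. The certified slope is 1-Lipschitz, since it is a maximum of minima of 1-Lipschitz functions.

**Definition 2.** A simple random vector $U$ is *$k$-certifiable* if for every $\epsilon>0$ there is a set $Y$ of at most $k$ points such that
$$\mathbb E\,s_{Y,b}(U)\ge-\epsilon\qquad\text{for every feasible }b.\tag{2}$$
Let $\kappa(n)$ be the least $k$ such that every centered simple random vector whose values span at most $n$ dimensions, in any ambient dimension, is $k$-certifiable.

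Replacing $(Y,b)$ by $(z+\delta Y,\delta b)$ with $\delta>0$ leaves the cells unchanged. A set satisfying (2) can therefore be placed inside any ball.

**Theorem 2.** *We have $\kappa(d)\le2^d$ for every $d$, and $\kappa(d)\le2^{d/2+o(d)}$ as $d\to\infty$.*

The proof is in Appendix B.

**Remark 3.** The accuracy $\epsilon$ affects the positions of the points but not their number. This is why the number of queries below does not depend on $T$.

## 6 Linear to convex with a single batch of queries

Fix a finite set $\mathcal N\subset\mathcal K$. The base algorithm $\mathcal A$ performs online linear optimization over the probability distributions on $\mathcal N$. It plays $\pi_t$, receives a 1-Lipschitz function $\ell_t:\mathcal N\to\mathbb R$, and pays $\langle\pi_t,\ell_t\rangle$.

> **Meta-algorithm 1: Linear to single batch, $\mathtt{LTB}(\mathcal A)$**
>
> **Input:** horizon $T$, accuracy $\epsilon$, set $\mathcal N$, algorithm $\mathcal A$.
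>
> For $t=1,\dots,T$:
> 1. Obtain $\pi_t$ from $\mathcal A$ and play its mean $x_t$.
> 2. Choose $Y_t\subset\mathcal K\cap\mathbb B_\epsilon(x_t)$ of size at most $\kappa(d)$ that satisfies (2) for $U=u-x_t$, $u\sim\pi_t$.
> 3. Query $Y_t$ and receive the values $b_t$.
> 4. Pass $\ell_t(u):=s_{Y_t,b_t}(u-x_t)$ to $\mathcal A$.

**Theorem 3.** *In every play of $\mathtt{LTB}(\mathcal A)$, each $\ell_t$ is 1-Lipschitz and*
$$f_t(u)\ge f_t(x_t)+\ell_t(u)-2\epsilon\quad(u\in\mathcal N),\qquad\langle\pi_t,\ell_t\rangle\ge-\epsilon.\tag{3}$$
*Consequently, for every interval $\mathcal I\subseteq[T]$ and all comparators $u_t\in\mathcal N$,*
$$\sum_{t\in\mathcal I}\big(f_t(x_t)-f_t(u_t)\big)\le\sum_{t\in\mathcal I}\big(\langle\pi_t,\ell_t\rangle-\ell_t(u_t)\big)+3\epsilon T.$$

The proof is in Appendix C. Since $\ell_t$ depends on $\pi_t$, the right-hand side is controlled by the regret of $\mathcal A$ against fully adaptive adversaries, as in Theorem 2 of [20].

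## 7 Too few queries to linear regret

For $a,v\in[0,1]$, define
$$\Delta(a,v):=av-\sqrt{(1-a^2)(1-v^2)}.$$
This function is nondecreasing in each variable and convex in $v$. It is positive exactly when $a^2+v^2>1$.

**Theorem 4.** *Let $d\ge3$, $n=d-2$ and $v=\frac n{n+1}(rk)^{-1/n}$. Put $a=k^{-1/n}$ if $r=1$, and $a=(3k)^{-r/n}$ if $r>1$. Then, for every $T$,*
$$\mathcal R_T(d,k,r)\ge\Delta(a,v)\,T.$$

**Corollary 1.**

*(a) For $d\ge3$,*
$$\mathcal R_T(d,k,1)\ge\Big(2\Big(\frac{d-2}{d-1}\Big)^2k^{-2/(d-2)}-1\Big)T.$$
*The coefficient of $T$ is positive if $k\le2^{d/2}/6$. It tends to $1$ if $k=2^{o(d)}$.*

*(b) Fix $c>0$ and let $d$ be sufficiently large. If $k\le d^c$ and $r\ln(3k)\le\frac14(d-2)\ln(d-2)$, then $\mathcal R_T(d,k,r)\ge\frac12d^{-1/4}T$.*

Both statements are proved in Appendix D. By part (a), a batch of subexponential size gives asymptotically no advantage over always playing the origin.

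## 8 First order feedback to sequential zeroth order feedback

With several batches, the agent can approximate a subgradient one coordinate at a time. It finds a segment on which the loss is nearly affine, and then confines all later queries to a small ball around the midpoint.

> **Meta-algorithm 2: First order to sequential queries, $\mathtt{FOTSQ}(\mathcal A)$**
>
> **Input:** horizon $T$, accuracy $\epsilon\in(0,1)$, integer $Q\ge2$, linear optimization algorithm $\mathcal A$ on $\mathcal K$. Put $\zeta=\epsilon/\sqrt d$.
>
> For $t=1,\dots,T$:
> 1. Play the action $x_t$ of $\mathcal A$. Choose a ball $\mathbb B_\rho(z)\subseteq\mathcal K\cap\mathbb B_\epsilon(x_t)$ with $\rho>0$.
> 2. For $j=1,\dots,d$:
>    - Let $J$ be the segment from $z-\frac\rho2e_j$ to $z+\frac\rho2e_j$, and let $(\tau_-,\tau_+)=(-1,1)$.
>    - Repeat $\lceil\log_Q(2/\zeta)\rceil$ times. Cut $J$ into $3Q$ equal pieces, query their endpoints, and compute their secant slopes $\tau_1\le\dots\le\tau_{3Q}$. Choose $l\in[Q]$ minimizing $\tau_{3l}-\tau_{3l-2}$. Replace $J$ by piece $3l-1$ and set $(\tau_-,\tau_+)=(\tau_{3l-2},\tau_{3l})$.
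>    - Set $o_j=(\tau_-+\tau_+)/2$. Move $z$ to the midpoint of $J$ and set $\rho=\zeta h/4$, where $2h$ is the length of $J$.
> 3. Let $g_t$ be the projection of $o$ onto $\mathbb B$. Pass the loss $\langle g_t,\cdot\rangle$ to $\mathcal A$.

**Theorem 5.** *In each round, $\mathtt{FOTSQ}(\mathcal A)$ uses $d\lceil\log_Q(2\sqrt d/\epsilon)\rceil$ batches of $3Q+1$ queries. In every play,*
$$f_t(x_t)-f_t(u)\le\langle g_t,x_t-u\rangle+4\epsilon\qquad\text{for all }t\text{ and all }u\in\mathcal K.$$

The proof is in Appendix E.

## 9 Applications

We now insert specific base algorithms. The calculations for the first two are in Appendix F.

**Hedge on a tree of nets:** We apply Theorem 3 to the chained form of Hedge (see [5]). Together with Corollary 1, this determines the threshold.

**Corollary 2.** *A deterministic agent with one batch of $\kappa(d)$ queries per round has regret at most $15\sqrt{dT}$ against every completely adaptive adversary. Hence*
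$$\frac{2^{d/2}}6<k^*(d)\le\min\big\{2^d,\ 2^{d/2+o(d)}\big\},\qquad\text{and}\qquad\lim_{d\to\infty}k^*(d)^{1/d}=\sqrt2 .$$

This regret has the same order as that of two hidden random queries [23]. By Theorem 1, replacing those two queries with a deterministic batch costs $2^{d/2+o(d)}$ queries, even against an oblivious adversary.

**Exponential weights for exp-concave losses:** We apply the certificate to $-e^{-\alpha f_t}$ and use the exponentially weighted method of [13].

**Corollary 3.** *Suppose also that every $e^{-\alpha f_t}$ is concave on $\mathcal K$, for a known $\alpha>0$. Then a deterministic agent with one batch of $\kappa(d)$ queries per round has regret at most $\frac d\alpha\ln(3T)+2$.*

This matches the order of the full-information bound in [13], with no smoothness assumption.

**Online Gradient Descent:** On $\mathbb B$, started at the origin with step size $T^{-1/2}$, $\mathtt{OGD}$ has regret at most $\sqrt T$ on every sequence of 1-Lipschitz linear losses [28]. With $\epsilon=1/(4\sqrt T)$, Theorem 5 gives regret at most $2\sqrt T$.

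For batch size $k\ge7$, take $Q=\lfloor(k-1)/3\rfloor$. For smaller $k$, take $Q=2$ and split each batch. The number of batches is
$$r=O\Big(d+\frac{d\log(dT)}{\log(k+1)}\Big).$$
Now let $k\le d^c$ and $d\le T\le d^c$ for a fixed $c$. The lower bound of Corollary 1(b) is then at least $T^{3/4}/2$, which exceeds $2\sqrt T$ for large $d$. The number of batches needed for regret $2\sqrt T$ is therefore
$$\Theta\Big(\frac{d\log d}{\log(k+1)}\Big).$$
In particular, $\Theta(d\log d)$ sequential queries are needed, and batches of any polynomial size still require $\Omega(d)$ stages.

## 10 Conclusions

Against an adversary that sees the queries, dropping smoothness raises the number of simultaneous function values needed for sublinear regret from $d+1$ to $2^{d/2+o(d)}$. The upper bound shows that the reduction from convex to linear losses can work without a subgradient. A certified lower bound that is tight on average is enough.

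We have not determined the $o(d)$ term in the exponent, or whether the factor $\sqrt d$ in Corollary 2 is necessary at the threshold. For sequential queries and superpolynomial horizons, a gap remains between $d\log d$ and $d\log(dT)$.

## Appendix A: Proof of Theorem 1

Every oblivious adversary is completely adaptive. For the converse, take any play between a deterministic agent and a completely adaptive adversary, with losses $f_1,\dots,f_T$. These losses agree with every answer given. By induction over the batches, the oblivious adversary with this sequence produces the same actions, queries and answers. It therefore produces the same regret. ∎

## Appendix B: Proof of Theorem 2

Let $(I,c)$ be a simple random element of $[q]\times[0,\infty)^q$. Its *flow* is the matrix
$$M_{ij}:=\mathbb E[c_j\mathbf 1\{I=i\}].$$
The flow is *balanced* if $\sum_jM_{ij}=\sum_jM_{ji}$ for every $i$. In that case
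$$\sum_{i,j}M_{ij}(h_i-h_j)=0\qquad\text{for all }h\in\mathbb R^q.\tag{4}$$

**Lemma 1.** *Let $(U,I,c)$ be simple, with balanced flow. Let $z_1,\dots,z_q\in\mathbb R^d$ and put $V=\sum_jc_j(z_I-z_j)$. Suppose that $U-V$, conditioned on $I=i$, is $k$-certifiable whenever $\mathbb P(I=i)>0$. Then $U$ is $qk$-certifiable.*

*Proof.* Fix $\epsilon,\delta>0$. Choose $Y_i\subset\mathbb B_\delta(z_i)$ of size at most $k$ that satisfies (2) for the conditional law of $U-V$ given $I=i$. If $\mathbb P(I=i)=0$, take $Y_i=\{z_i\}$. Let $Y=\bigcup_iY_i$, and write a feasible vector as $b=f|_Y$ with $f\in\mathbf F$.

Let $y\in Y_i$, and let $g$ belong to its cell with respect to $Y$. For any $y'\in Y_j$,
$$\langle g,z_i-z_j\rangle\ge\langle g,y-y'\rangle-2\delta\ge f(y)-f(y')-2\delta\ge f(z_i)-f(z_j)-4\delta .$$
The vector $g$ also belongs to the cell of $y$ with respect to $Y_i$, since that cell has fewer constraints.

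On the event $I=i$, take $y\in Y_i$ attaining the maximum in $s_{Y_i,f|_{Y_i}}(U-V)$. Writing $U=(U-V)+V$, we obtain
$$s_{Y,b}(U)\ge s_{Y_i,f|_{Y_i}}(U-V)+\sum_jc_j\big(f(z_i)-f(z_j)-4\delta\big).$$
Taking expectations and using (4) gives
$$\mathbb E\,s_{Y,b}(U)\ge-\epsilon-4\delta\sum_{i,j}M_{ij}.$$
Both $\epsilon$ and $\delta$ are arbitrary. ∎

A simple random vector $W\in\mathbb R^m$ has a *routing on $q$ points* if there are $y_1,\dots,y_q\in\mathbb R^m$ and a simple coupling $(W,I,c)$ such that
$$W=\sum_jc_j(y_I-y_j),$$
the flow is balanced, and $M_{ij}>0$ for all $i\ne j$. The next lemma shows that routing a marginal removes its dimensions from the problem.

**Lemma 2.** *Let $U$ be centered and simple, with values spanning an $n$-dimensional space $E$. Let $\Gamma:E\to\mathbb R^m$ be linear and onto. If $\Gamma U$ has a routing on $q$ points, then $U$ is $q\,\kappa(n-m)$-certifiable.*

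*Proof.* Couple $(I,c)$ with $U$ by drawing it from its conditional law given $\Gamma U$. Define $L:\mathbb R^q\to\mathbb R^q$ by
$$(Lh)_i=\sum_jM_{ij}(h_i-h_j).$$
If $Lh=0$, then looking at a largest coordinate shows that $h$ is constant. Thus $L$ has rank $q-1$. By (4), its range is exactly the set of vectors with sum zero.

We apply $L$ coordinatewise to tuples of vectors. Since $\mathbb EU=0$, there are $z_1,\dots,z_q\in E$ with
$$(Lz)_i=\mathbb E[U\mathbf 1\{I=i\}]\qquad(i\in[q]).$$
Let $V=\sum_jc_j(z_I-z_j)$. Then $\mathbb E[V\mathbf 1\{I=i\}]=(Lz)_i$, so $U-V$ is centered conditionally on $I$.

The routing gives $\mathbb E[\Gamma U\,\mathbf 1\{I=i\}]=(Ly)_i$. Hence $L(\Gamma z-y)=0$, so $\Gamma z_i-y_i$ does not depend on $i$. It follows that $\Gamma V=\Gamma U$. Thus $U-V$ lies in $\ker\Gamma$, which has dimension $n-m$. Lemma 1 completes the proof. ∎

**Proof that $\kappa(d)\le2^d$.** The zero vector is 1-certifiable, so $\kappa(0)=1$.

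Let $W$ be a real, centered and simple variable that is not identically zero. Put $y_1=1$ and $y_2=0$. If $W>0$, set $I=1$ and $c=(0,W)$. Otherwise set $I=2$ and $c=(-W,0)$. This is a routing on two points, because $M_{12}=M_{21}=\frac12\mathbb E|W|>0$. Lemma 2 with $m=1$ now gives $\kappa(n)\le2\kappa(n-1)$. ∎

To improve the exponent, we route $m$ dimensions on about $2^{m/2}$ points. Below, $\sigma$ is the uniform measure on the unit sphere of $\mathbb R^m$.

**Lemma 3.** *Fix $\beta\in(1/\sqrt2,1)$. For all large $m$, there are unit vectors $y_1,\dots,y_q\in\mathbb R^m$ with $q=(1-\beta^2)^{-m/2}e^{o(m)}$ and the following property. To each unit vector $v$ one can assign, measurably, a nonempty set $S(v)\subseteq[q]$ and vectors $\lambda(v,i)\in[0,\infty)^q$ for $i\in S(v)$, such that:*

*(a) $y_i-\beta v=\sum_j\lambda_j(v,i)\,y_j$ and $\sum_j\lambda_j(v,i)<1$;*

*(b) for every $j$, the function*
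$$\phi_j(v):=\frac1{|S(v)|}\sum_{i\in S(v)}\big(\mathbf 1\{i=j\}-\lambda_j(v,i)\big)\in[-1,1]$$
*satisfies $\int\phi_j\,d\sigma>0$.*

*Proof.* Let $D(v)=\{y:\|y\|=1,\ \langle v,y\rangle\ge\beta\}$ and $p=\sigma(D(v))$. The barycenter of $D(v)$ is $\bar\beta v$ for some $\bar\beta\ge\beta$. Set
$$\gamma=\frac{\sqrt{1-\beta^2}}\beta<1,\qquad\eta=m^{-2},\qquad q=\lceil m^7/p\rceil .$$
By (F2), $q$ has the stated size and $\ln(1/p)=O(m)$.

For unit vectors $y,y'$, define
$$\psi(y,y'):=\frac1p\,\sigma\big\{v\in D(y):\ y'\in D\big(\widehat{y-\beta v}\big)\big\}\in[0,1].$$
Its average over $y'$ is $p$ for every $y$. Its average over $y$ is independent of $y'$ by rotation invariance, so that average is $p$ as well.

**Choice of the points.** Draw $y_1,\dots,y_q$ independently from $\sigma$. The sample size required by (F3) is $O(m^6/p)$. For large $m$, its conclusion therefore holds with probability at least $3/4$.

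Condition on $y_j$. By the Chernoff bound, $\sum_{i\ne j}\psi(y_i,y_j)$ exceeds $(1+\eta)qp$ with probability at most $e^{-\eta^2qp/3}\le e^{-m^3/3}$. Also $\psi(y_j,y_j)\le1\le\eta qp$. Since $q=e^{O(m)}$, a union bound lets us fix points that satisfy the conclusion of (F3) and
$$\sum_i\psi(y_i,y_j)\le(1+2\eta)qp\qquad(j\in[q]).\tag{5}$$

Put $S(v)=\{i:y_i\in D(v)\}$. For unit vectors $w,y$, we have
$$\langle w,y\rangle_+=\int_0^1\mathbf 1\{\langle w,y\rangle\ge t\}\,dt.$$
Apply (F3) to $D(v)$ and to the sets $D(v)\cap\{y:\pm\langle w,y\rangle\ge t\}$, all of which have measure at most $p$. Integrating over $t$ and maximizing over $w$ gives, for every $v$,
$$(1-\eta)qp\le|S(v)|\le(1+\eta)qp,\qquad\Big\|\frac1{qp}\sum_{j\in S(v)}y_j-\bar\beta v\Big\|\le2\eta .\tag{6}$$
Applying (F3) to single halfspaces gives, for every unit $w$ and large $m$,
$$\frac1q\sum_j\langle w,y_j\rangle_+\ge\int\langle w,y\rangle_+\,d\sigma-\eta\ge\frac12\int\langle w,y\rangle^2d\sigma-\eta\ge\frac1{4m}.$$
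The left side is the support function of the convex set $\{\frac1q\sum_jt_jy_j:t\in[0,1]^q\}$. This set therefore contains $\mathbb B_{1/(4m)}(0)$. By scaling, every vector $e$ with $\|e\|\le2\eta$ can be written as
$$e=\sum_j\mu_j(e)\,y_j,\qquad0\le\mu_j(e)\le\frac8{mq}.\tag{7}$$
We take the coefficient vector of least norm, which is a measurable choice.

**Property (a).** Let $i\in S(v)$ and $z=y_i-\beta v$. Then $z\ne0$ and
$$\|z\|^2=1-2\beta\langle y_i,v\rangle+\beta^2\le1-\beta^2.$$
Hence $\|z\|/\bar\beta\le\gamma$. By (6),
$$z=\frac{\|z\|}{\bar\beta qp}\sum_{j\in S(\hat z)}y_j+e,\qquad\|e\|\le2\eta.$$
Using (7), define
$$\lambda_j(v,i):=\frac{\|z\|}{\bar\beta qp}\mathbf 1\{j\in S(\hat z)\}+\mu_j(e).$$
These coefficients represent $z$. Their sum is at most $\gamma(1+\eta)+8/m$, which is less than $1$ for large $m$.

**Property (b).** Draw $v\sim\sigma$, then draw $I$ uniformly from $S(v)$, and put $z=y_I-\beta v$. By (6),
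$$\mathbb P(I=j)=\int_{D(y_j)}\frac{d\sigma(v)}{|S(v)|}\ge\frac1{(1+\eta)q}.$$
By (6) and (5),
$$\mathbb P\big(j\in S(\hat z)\big)\le\sum_i\frac{p\,\psi(y_i,y_j)}{(1-\eta)qp}\le\frac{1+2\eta}{1-\eta}\,p .$$
Therefore
$$q\int\phi_j\,d\sigma=q\big(\mathbb P(I=j)-\mathbb E\lambda_j(v,I)\big)\ge\frac1{1+\eta}-\gamma\,\frac{1+2\eta}{1-\eta}-\frac8m .$$
The right side tends to $1-\gamma>0$. ∎

Fix the objects of Lemma 3. Define $\Phi_j(w)=\|w\|\phi_j(\hat w)$ for $w\ne0$, and $\Phi_j(0)=0$.

**Lemma 4.** *Let $W\in\mathbb R^m$ be centered and simple. If $\omega_j:=\mathbb E\Phi_j(W)>0$ for every $j$, then $W$ has a routing on $q$ points.*

*Proof.* On $\{W=0\}$, set $I=1$ and $c=0$. This event contributes nothing to the expectations below. Otherwise, draw $I$ uniformly from $S(\hat W)$, and write $\lambda=\lambda(\hat W,I)$ and $\Lambda=\sum_j\lambda_j<1$. Then
$$\omega_j=\mathbb E\big[\|W\|(\mathbf 1\{I=j\}-\lambda_j)\big],\qquad\bar\omega:=\sum_j\omega_j=\mathbb E\big[\|W\|(1-\Lambda)\big].$$
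Property (a) gives $\sum_j\omega_jy_j=\beta\,\mathbb EW=0$. Set
$$c_j:=\frac{\|W\|}\beta\Big(\lambda_j+(1-\Lambda)\frac{\omega_j}{\bar\omega}\Big).$$
We have
$$\sum_jc_j=\frac{\|W\|}\beta,\qquad\sum_jc_jy_j=\frac{\|W\|}\beta(y_I-\beta\hat W).$$
Thus $\sum_jc_j(y_I-y_j)=W$.

Row $j$ of the flow sums to $\mathbb E[\|W\|\mathbf 1\{I=j\}]/\beta$. Column $j$ sums to $(\mathbb E[\|W\|\lambda_j]+\omega_j)/\beta$, which is the same number. So the flow is balanced.

Finally, $\omega_i>0$ forces $\mathbb P(I=i,\ W\ne0)>0$, and every $c_j$ is positive when $W\ne0$. Hence every entry of the flow is positive. ∎

**Lemma 5.** *There is $n_0\ge m$, depending only on the objects fixed above, with the following property. If $n\ge n_0$ and $U$ is simple with values spanning $\mathbb R^n$, then some linear surjection $\Gamma:\mathbb R^n\to\mathbb R^m$ satisfies $\mathbb E\Phi_j(\Gamma U)>0$ for every $j$.*

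*Proof.* Since the values of $U$ span $\mathbb R^n$, the map $A\mapsto\mathbb E\|AU\|$ is a norm on $n\times n$ matrices. Choose $A$ of largest determinant in its unit ball. This matrix is invertible and can be absorbed into $\Gamma$, so we replace $U$ by $AU$.

Now $\mathbb E\|U\|=1$, and the identity matrix $I_n$ is a local maximizer of $\ln\det A-n\ln\mathbb E\|AU\|$. Setting the derivative to zero gives
$$\mathbb E\big[\|U\|\,\hat U\hat U^\top\big]=I_n/n,$$
where the event $U=0$ contributes zero.

Let $\theta$ be the random unit vector defined by $\mathbb Eh(\theta)=\mathbb E[\|U\|h(\hat U)]$ for all $h$, and let $\theta'$ be an independent copy. Then $\mathbb E\theta\theta^\top=I_n/n$. Hence $\mathbb E\langle\theta,\theta'\rangle^2=1/n$ and $\mathbb E|\langle\theta,\theta'\rangle|\le n^{-1/2}$.

Let $\Gamma$ have independent standard Gaussian entries. By homogeneity,
$$\omega_j(\Gamma):=\mathbb E_U\Phi_j(\Gamma U)=\mathbb E_\theta\Phi_j(\Gamma\theta).$$
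For a standard Gaussian vector $N\in\mathbb R^m$,
$$\mathbb E_\Gamma\,\omega_j(\Gamma)=\mathbb E\|N\|\int\phi_j\,d\sigma=:\chi_j>0.$$
This number does not depend on $n$ or $U$.

Given $\theta$ and $\theta'$, the vectors $\Gamma\theta$ and $\Gamma\theta'$ are standard Gaussian with cross-covariance $\langle\theta,\theta'\rangle I_m$. Also $\mathbb E\Phi_j(N)^2\le m$. By (F4),
$$\operatorname{Var}\omega_j(\Gamma)\le m\,\mathbb E|\langle\theta,\theta'\rangle|\le m/\sqrt n.$$
By Chebyshev's inequality, the probability that some $\omega_j(\Gamma)\le0$ is at most $mn^{-1/2}\sum_j\chi_j^{-2}$. This is less than $1$ for large $n$. For $n\ge m$, the matrix $\Gamma$ is onto almost surely. ∎

**Proof that $\kappa(d)\le2^{d/2+o(d)}$.** Fix $\beta$ and a large $m$. Let $U$ be centered and simple, with values spanning $n$ dimensions. If $n<n_0$, then $U$ is $2^{n_0}$-certifiable. Otherwise Lemmas 5, 4 and 2 show that it is $q\,\kappa(n-m)$-certifiable. By induction, $\kappa(d)\le2^{n_0}q^{d/m}$, and so
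$$\limsup_{d\to\infty}\frac{\log_2\kappa(d)}d\le\frac{\log_2q}m .$$
As $m\to\infty$, the right side tends to $-\frac12\log_2(1-\beta^2)$. As $\beta\downarrow1/\sqrt2$, this tends to $\frac12$. ∎

## Appendix C: Proof of Theorem 3

The set $\mathcal K\cap\mathbb B_\epsilon(x_t)$ contains a ball, and $u-x_t$ is centered under $\pi_t$. Step 2 is therefore possible. The answers $b_t=f_t|_{Y_t}$ are feasible, so $\ell_t$ is 1-Lipschitz, and (2) gives $\langle\pi_t,\ell_t\rangle\ge-\epsilon$.

Fix $u\in\mathcal N$. Let $y\in Y_t$ attain the maximum in $s_{Y_t,b_t}(u-x_t)$, and take $g\in\partial f_t(y)\subseteq C_y$. Since $\|y-x_t\|\le\epsilon$,
$$f_t(u)\ge f_t(y)+\langle g,u-y\rangle\ge f_t(x_t)+\langle g,u-x_t\rangle-2\epsilon\ge f_t(x_t)+\ell_t(u)-2\epsilon .$$
This proves (3). Its two inequalities give
$$f_t(x_t)-f_t(u)\le\langle\pi_t,\ell_t\rangle-\ell_t(u)+3\epsilon.$$
Set $u=u_t$ and sum over $t\in\mathcal I$. ∎

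## Appendix D: Proof of Theorem 4 and Corollary 1

In the next two lemmas, $\nu$ is the uniform probability measure on the unit ball of $\mathbb R^n$, and cells are taken in $\mathbb R^n$. The cell $C_y$ consists of those $g$ in the ball for which $y$ maximizes $\langle g,y\rangle-b_y$.

**Lemma 6.** *Let $Y_0$ and $Y_1$ be disjoint finite sets, with $Y_0\ne\emptyset$ and with values given on $Y_0$. Let $p>0$ satisfy $p|Y_1|<1$. One can assign values on $Y_1$ so that, with respect to $Y_0\cup Y_1$, the cell of each point of $Y_1$ has measure $p$. Each cell of $Y_0$ loses measure at most $p|Y_1|$.*

*Proof.* Assume $Y_1\ne\emptyset$. As a function of the new values $(b_y)_{y\in Y_1}$, consider
$$\Psi(b)=\int\max_{y\in Y_0\cup Y_1}\big(\langle g,y\rangle-b_y\big)\,d\nu(g)+p\sum_{y\in Y_1}b_y .$$
Put $B=\max_{y\in Y_1}(-b_y)_+$. For a constant $c_0$ independent of the new values, the integral is at least $B-c_0$. Hence
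$$\Psi(b)\ge(1-p|Y_1|)B+p\sum_{y\in Y_1}(b_y)_+-c_0 .$$
Thus $\Psi$ is continuous and coercive, and it attains its minimum.

The points are distinct, so ties in the maximum have measure zero. By dominated convergence, $\partial\Psi/\partial b_y=p-\nu(C_y)$. This derivative vanishes at a minimizer. Finally, a vector that leaves an old cell must belong to a new one, and the new cells have total measure $p|Y_1|$. ∎

**Lemma 7.** *Let $0<a\le1$, and consider at most $N$ compact subsets $C_i$ of the unit ball of $\mathbb R^n$, each with $\nu(C_i)\ge a^n$. If $W\sim\nu$, then*
$$\mathbb E\min_i\max_{g\in C_i}\langle g,W\rangle\ge\Delta\Big(a,\ \frac n{n+1}N^{-1/n}\Big).$$

*Proof.* Write $h_i(w)=\max_{g\in C_i}\langle g,w\rangle$. For $w$ in the unit ball, let
$$A=\{w':\|w'\|\le1,\ h_i(w')\le h_i(w)\},\qquad\xi_i(w)=\nu(A)^{1/n}.$$
For $\lambda>0$, every point of $\lambda C_i+A$ has squared norm at most $\lambda^2+1+2\lambda h_i(w)$. By (F1),
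$$(\lambda a+\xi_i(w))^2\le\lambda^2+1+2\lambda h_i(w).$$
Equivalently,
$$h_i(w)\ge a\,\xi_i(w)-\frac12\Big(\lambda(1-a^2)+\frac{1-\xi_i(w)^2}\lambda\Big).$$
Taking the supremum over $\lambda$ gives $h_i(w)\ge\Delta(a,\xi_i(w))$.

The variable $\xi_i(W)^n$ is the distribution function of $h_i(W)$ evaluated at $h_i(W)$. Therefore $\mathbb P(\xi_i(W)\le t)\le t^n$. For $\xi=\min_i\xi_i(W)$, a union bound gives
$$\mathbb E\xi\ge\int_0^{N^{-1/n}}(1-Nt^n)\,dt=\frac n{n+1}N^{-1/n}.$$
Since $\Delta(a,\cdot)$ is nondecreasing and convex,
$$\mathbb E\min_ih_i(W)\ge\mathbb E\Delta(a,\xi)\ge\Delta(a,\mathbb E\xi),$$
and the claim follows. ∎

**Proof of Theorem 4.** Before the game, draw $u$ uniformly from the unit sphere of $\mathbb R^d$, independently of the agent. All choices below are made by fixed measurable rules.

**The answers.** In round $t$, choose an $n$-dimensional subspace $H$ orthogonal to $x_t$, as a function of $x_t$ alone. Let $P$ be the orthogonal projection onto $H$. The adversary assigns values to the projections of the queries, and reuses a value when a projection repeats. Cells are computed inside $H$.

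Put $p_l=3(3k)^{-l}$, so that $p_1=1/k$. In the first batch, give one projected point the value $0$ and apply Lemma 6 to the others with $p=p_1$. Every cell then has measure at least $1/k$.

In batch $l\ge2$, apply Lemma 6 to the new points with $p=p_l$. This is allowed because $kp_l\le1/3$. Over all later batches, a cell created in batch $l$ loses measure at most
$$k\sum_{l'>l}p_{l'}\le\frac{k\,p_l}{3k-1}\le\frac{p_l}2 .$$
At the end of the round we have a set $Y\subset H$ of at most $rk$ points. Every cell has measure at least $1/k$ if $r=1$, and at least $p_r/2\ge(3k)^{-r}$ otherwise. In both cases its measure is at least $a^n$.

**The loss.** For each $y\in Y$, choose $g_y\in C_y$ minimizing $\langle g,u\rangle$, and define $f_t$ by (1). Every $g_y$ lies in $H$, so $f_t(z)=f_t(Pz)$. Thus $f_t$ agrees with all answers, and $f_t(x_t)=f_t(0)$. Formula (1) also gives $f_t(u)\le f_t(0)+\max_y\langle g_y,u\rangle$. Therefore
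$$f_t(x_t)-f_t(u)\ge\min_{y\in Y}\max_{g\in C_y}\langle g,-Pu\rangle .$$

**The regret.** No answer depends on $u$, so the entire transcript is independent of $u$. Given the transcript, $-Pu$ is uniform on the unit ball of $H$ by (F2). Lemma 7 yields
$$\mathbb E[f_t(x_t)-f_t(u)]\ge\Delta(a,v)$$
in every round. Summing over $t$, we find that for some fixed $u$ this adversary forces expected regret at least $\Delta(a,v)T$. ∎

**Proof of Corollary 1.** For (a), we have $a\ge v$, so $\Delta(a,v)\ge\Delta(v,v)=2v^2-1$. This is the stated coefficient. It is positive exactly when $k<2^{n/2}(\frac n{n+1})^n$, and
$$2^{n/2}\Big(\frac n{n+1}\Big)^n>\frac{2^{d/2}}{2e}>\frac{2^{d/2}}6 .$$
If $k=2^{o(d)}$, then $v\to1$.

For (b), the hypothesis gives $a\ge n^{-1/4}$, and $rk$ is at most polynomial in $d$. Hence
$$1-v^2\le-2\ln v\le\frac{2(1+\ln(rk))}n=O\Big(\frac{\log d}d\Big).$$
For large $d$, it follows that
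$$\Delta(a,v)\ge n^{-1/4}v-\sqrt{1-v^2}\ge\tfrac12d^{-1/4}.\qquad∎$$

## Appendix E: Proof of Theorem 5

Fix a round and write $f=f_t$. The query count follows from the description of the meta-algorithm.

While coordinate $j$ is processed, every secant slope of $f$ on $J$ lies in $[\tau_-,\tau_+]$. This holds initially because $f$ is 1-Lipschitz. It is preserved because, by convexity, the slopes within piece $3l-1$ lie between the slopes of its two neighbours. Moreover,
$$\sum_{l=1}^Q(\tau_{3l}-\tau_{3l-2})\le\tau_+-\tau_-.$$
Each repetition therefore divides $\tau_+-\tau_-$ by at least $Q$, and at the end $\tau_+-\tau_-\le\zeta$.

Let $z$, $h$ and $\rho=\zeta h/4$ be the values set at the end of step $j$. The new ball lies inside the previous one, since both its radius and the displacement of its center are at most half the previous radius. For $y\in\mathbb B_\rho(z)$ and $g\in\partial f(y)$,
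$$f(z\pm he_j)\ge f(y)+\langle g,z\pm he_j-y\rangle\ge f(z)\pm h\langle g,e_j\rangle-2\rho .$$
Both halves of $J$ have secant slope in $[\tau_-,\tau_+]$. Hence
$$\tau_--\zeta/2\le\langle g,e_j\rangle\le\tau_++\zeta/2,$$
and $|\langle g,e_j\rangle-o_j|\le\zeta$.

The balls are nested, so any subgradient $g$ at the final center $z$ satisfies this bound for every $j$. Thus $\|g-o\|\le\epsilon$. Since $g\in\mathbb B$, projection gives $\|g-g_t\|\le\epsilon$. Using $\|z-x_t\|\le\epsilon$ and $\|u-x_t\|\le2$, we conclude that
$$f(u)\ge f(z)+\langle g,u-z\rangle\ge f(x_t)+\langle g_t,u-x_t\rangle-4\epsilon .\qquad∎$$

## Appendix F: Proof of Corollaries 2 and 3

**Proof of Corollary 2.** Let $j^*=\lceil\log_2(10T)\rceil$ and $\epsilon=2^{-j^*}$. Choose nested sets $\mathcal N_{-1}\subseteq\dots\subseteq\mathcal N_{j^*}=:\mathcal N$, where $\mathcal N_j$ is a maximal subset of $\mathcal K$ with pairwise distances greater than $2^{-j}$. The set $\mathcal N_{-1}$ is a single point.

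Form a tree whose level $j$ is $\mathcal N_j$. Give each point of $\mathcal N_{j+1}$ a nearest point of $\mathcal N_j$ as its parent, which is at distance at most $2^{-j}$. Every internal node has at least one child and, by comparing volumes, at most $5^d$. The leaves below a node of level $j$ are within $2^{1-j}$ of it. A 1-Lipschitz loss therefore varies by at most $2^{2-j}$ over these leaves.

Each leaf outputs its point mass. Each internal node runs Hedge on the expected losses of its children's outputs, and outputs the resulting mixture. Let $\mathcal A$ play the output of the root. Summing (F5) along the path to a leaf $u$ gives, on every sequence of 1-Lipschitz losses,
$$\sum_t\big(\langle\pi_t,\ell_t\rangle-\ell_t(u)\big)\le\sum_{j\ge-1}2^{2-j}\sqrt{\frac{dT\ln5}2}\le14.4\sqrt{dT}.$$
Every point of $\mathcal K$ is within $\epsilon$ of a leaf. By Theorem 3, $\mathtt{LTB}(\mathcal A)$ has regret at most
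$$14.4\sqrt{dT}+4\epsilon T\le15\sqrt{dT}.$$

The upper bound on $k^*(d)$ now follows from Theorem 2. The lower bound follows from Corollary 1(a) for $d\ge3$, and is trivial for $d\le2$. ∎

**Proof of Corollary 3.** Let $\mathcal N\subset\mathcal K$ be a $1/T$-net of size at most $(3T)^d$, and let $\pi_1$ be uniform on it. Put $L=\alpha e^{2\alpha}$ and $\epsilon=e^{-2\alpha}/(5T)$.

In round $t$, perform steps 1–3 of Meta-algorithm 1 with $\pi_t$, and fix a point $y_t\in Y_t$. The function
$$H_t(z)=\exp\big(-\alpha(f_t(z)-f_t(y_t))\big)$$
is concave and $L$-Lipschitz on $\mathcal K$, and its values on $Y_t$ are known. Compute $\ell_t$ from the values of the convex 1-Lipschitz function $-H_t/L$.

Apply (3) to this function. Since $H_t(x_t)\le1+L\epsilon$, we obtain, for $u\in\mathcal N$,
$$0<H_t(u)\le G_t(u):=1+3L\epsilon-L\ell_t(u),\qquad\langle\pi_t,G_t\rangle\le1+4L\epsilon .$$
Update $\pi_{t+1}(u)=\pi_t(u)G_t(u)/\langle\pi_t,G_t\rangle$. Since $\pi_{T+1}(u)\le1$,
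$$\prod_tH_t(u)\le\prod_tG_t(u)\le|\mathcal N|\prod_t\langle\pi_t,G_t\rangle\le(3T)^de^{4L\epsilon T}.$$
Taking logarithms gives
$$\sum_t\big(f_t(y_t)-f_t(u)\big)\le\frac d\alpha\ln(3T)+\frac45.$$
Replacing $y_t$ by $x_t$ costs at most $\epsilon T\le\frac15$. Passing from $\mathcal N$ to $\mathcal K$ costs at most $1$. ∎
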